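# On the Bit Scaling Bound: 0/1 Optimization with $O(n\sqrt{\log W})$ Expected Augmentations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ be a family of subsets of an $n$-element set whose elements have integer weights between $0$ and $W$. An *$\alpha$-oracle* receives a member of $\mathcal F$ and arbitrary non-negative weights. It either returns a cheaper member or stops, and it may stop only if the given member is within a factor $\alpha$ of the optimum for those weights. Bit scaling finds an $\alpha$-approximate solution with $O(n\log W)$ calls. This has been known for $\alpha=1$ since 1995, and Rizzi carried the technique over to $\alpha>1$ in his work on the Iterated 1-Steiner heuristic.

We show that bit scaling is not optimal. For $\alpha=1$, we give a randomized algorithm which always finds an optimum and makes $O\big(n\sqrt{\min\{\log W,\,n\log n\}}\big)$ calls in expectation. Thus $O(n^{3/2}\sqrt{\log n})$ expected calls suffice whatever the weights. For every fixed $\alpha>1$ and all sufficiently large $n$ and $W$, we show that the number of calls needed by bounded-error randomized algorithms is $\Theta(n\log\min\{n,W\})$.

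**Key words:** bit scaling, augmentation oracle, local search, 0/1 optimization, oracle complexity.

## 1 Introduction

Let $E$ be a set of $n\ge2$ elements and let $\mathcal F$ be a family of subsets of $E$, called *solutions*. We identify sets with their incidence vectors. Given weights $w\in\{0,\dots,W\}^E$, where $W\ge2$, and one solution $x_0$, we wish to minimize $w\cdot x$ over $\mathcal F$.

The family is accessible only through an *$\alpha$-oracle*, where $\alpha\ge1$. A call consists of a non-negative rational vector $u$ and a solution $x$ which is $x_0$ or was returned earlier. The oracle either returns a solution $y$ with $u\cdot y<u\cdot x$ or *stops*. It may stop only if $u\cdot x\le\alpha\,u\cdot y$ for all $y\in\mathcal F$. The family is fixed in advance, but the choice among legal answers is adversarial and may depend on all previous calls. Every neighborhood whose local optima are $\alpha$-approximate under all non-negative weights gives an $\alpha$-oracle. A $1$-oracle is usually called an *augmentation oracle*.

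Schulz, Weismantel and Ziegler [15] and Grötschel and Lovász [5] used bit scaling, a technique going back to Edmonds and Karp [2], to optimize with $O(n\log W)$ augmentations. Rizzi [13] saw that the technique also works for $\alpha>1$. He applied it to the Iterated 1-Steiner heuristic, whose local optima are $\frac32$-approximate on quasi-bipartite graphs [12].

In our terms, his argument is the following. Let $x$ be $\alpha$-approximate for $\lfloor u/2\rfloor$, where $u$ is integral. Then $u\cdot x$ exceeds $\alpha$ times the optimum for $u$ by at most $n$. Hence at most $n$ calls restore the guarantee, and one bit of the weights has been dealt with. (Here $n$ can be replaced by the largest size of a solution. All our bounds are in terms of $n$.)

Geometric scaling [14] attains the same $O(n\log W)$ bound for $\alpha=1$, as shown in [8]. Bad examples for these two methods are given in [1, 8], but they do not apply to arbitrary algorithms. The preprocessing of Frank and Tardos [4] turns the bound into $O(n^4)$. If the time between calls is unrestricted, it becomes $O(n^2\log n)$, because equivalent weights with $O(n\log n)$ bits exist by Cramer's rule. For arbitrary neighborhoods, Orlin, Punnen and Schulz [10] compute $\epsilon$-approximate local optima with a number of calls polynomial in $n$ and $1/\epsilon$.

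We ask whether a price of $n$ calls per bit is necessary. We prove the following.

- For $\alpha=1$, an optimum can be found with $O\big(n\sqrt{\min\{\log W,\,n\log n\}}\big)$ expected calls (Theorems 1 and 3). To our knowledge, no general bound sublinear in $\log W$ at the same dependence on $n$ was known, and no subquadratic bound independent of $W$.
- For fixed $\alpha>1$, an $\alpha$-approximate solution can be found with probability $0.99$ using $O(n\log n)$ expected calls, whatever the weights (Theorem 5).
- For fixed $\alpha>1$ and large $n$ and $W$, every bounded-error randomized algorithm needs $\Omega(n\log\min\{n,W\})$ calls (Theorem 6).

So Rizzi's scheme is optimal for $\alpha>1$ when the weights are polynomially bounded, and it can be improved when they are larger. Our algorithms take expected polynomial time outside the oracle. The results for $\alpha=1$ also cover the classical setting with weights of both signs, since coordinates can be complemented.

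We do not determine the complexity for $\alpha=1$. The only lower bound we have there is the obvious one of $n$ calls for algorithms that never err: take $\mathcal F=2^E$, $x_0=E$, unit weights, and an oracle that deletes one element at a time.

**Notation and key lemma.** Logarithms are in base $2$. For $u\in\mathbb R^E$, let
$$f(u)=\min_{y\in\mathcal F}u\cdot y,\qquad \operatorname{gap}(u,x)=u\cdot x-f(u).$$
The function $f$ is concave and positively homogeneous, hence superadditive. Therefore $\operatorname{gap}(\cdot,x)$ is convex and subadditive. To *descend on $u$* means to call the oracle with $u$ repeatedly, replacing the current solution by each answer, until it stops. If $u$ is integral, a descent from $x$ makes at most $\operatorname{gap}(u,x)$ improvements.

Our first result rests on the following fact (Lemma 2). Once the weights have been shifted by independent uniform numbers from $\{1,\dots,A\}$, an independent unbiased rounding changes the expected value of $f$ by at most $n/A$. This is in the spirit of the isolation lemma [9] and of the analysis of the perturbed leader in online learning [7].

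## 2 Shifted bit scaling

In Sections 2–4 we have $\alpha=1$. We change bit scaling in two ways. The weights are rounded at random, afresh at each scale. Moreover, one random shift is added at all scales, and it is *not* doubled along with the weights. Rounding will then cost $O(n/A)$ improvements per scale, while the cost of the shift telescopes to $O(An)$ in total.

Let $A$ be a positive integer, let $\xi$ be uniform in $\{1,\dots,A\}^E$, and let $K=\lceil\log W\rceil$. For every integer $k$, put
$$v_k=2^kw+\xi,\qquad u_k=v_k+\rho_k .$$
Here $\rho_k$ is the error made when each coordinate of $2^kw$ is rounded up with probability equal to its fractional part, and down otherwise. All roundings are independent of each other and of $\xi$. Thus $u_k$ is a non-negative integer vector, and the coordinates of $\rho_k$ have mean zero and lie in $(-1,1)$. The algorithms sample $\rho_k$ only when they need it.

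---
**Algorithm 1** SHIFTED_SCALING $(w,x_0)$

1. $A\leftarrow\lceil\sqrt K\rceil$; draw $\xi$; $x\leftarrow x_0$;
2. **for** $k=-K,\dots,0$ **do** descend on $u_k$;
3. descend on $w$;
4. **return** $x$;
---

The analysis uses Lemma 2, which follows the theorem and is proved in Section 3.

**Theorem 1** *With a $1$-oracle, Algorithm 1 returns an optimal solution and makes $O(n\sqrt{\log W}+\log W)$ calls in expectation.*

*Proof:* The output is optimal by step 3.

Let $x$ be optimal for $u$, and let $c\ge0$. For every $u'$ we have $u'\cdot x=cf(u)-(cu-u')\cdot x$. Hence
$$\operatorname{gap}(u',x)\le cf(u)-f(cu-u')-f(u').\tag{1}$$
The right-hand side is non-negative and does not depend on $x$. So, whichever optimum for $u_k$ the oracle has led us to, the descent on $u_{k+1}$ makes at most
$$\Gamma_k:=3f(u_k)-f(3u_k-u_{k+1})-f(u_{k+1})$$
improvements.

Let $\psi_k=\mathbb Ef(v_k)$. Since $3v_k=2v_{k-1}+v_{k+1}$, we have
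$$3u_k-u_{k+1}=2\Big(v_{k-1}+\tfrac12(3\rho_k-\rho_{k+1})\Big).$$
The coordinates of $\frac12(3\rho_k-\rho_{k+1})$ lie in $[-2,2]$. Three applications of Lemma 2 give
$$\mathbb Ef(u_k)\le\psi_k,\qquad \mathbb Ef(3u_k-u_{k+1})\ge2\psi_{k-1}-\frac{8n}A,\qquad \mathbb Ef(u_{k+1})\ge\psi_{k+1}-\frac nA .$$
With $D_k:=2\psi_k-\psi_{k+1}$, this yields
$$\mathbb E\,\Gamma_k\le D_k-D_{k-1}+\frac{9n}A .$$

Now
$$D_k=\mathbb E\big[f(2^{k+1}w+2\xi)-f(2^{k+1}w+\xi)\big]\in[0,An].$$
Superadditivity, applied to $3v_k=2v_{k-1}+v_{k+1}$, shows that $D_k\ge D_{k-1}$. Therefore, for every fixed finite set $\mathcal K$ of integers,
$$\sum_{k\in\mathcal K}\mathbb E\,\Gamma_k\le An+\frac{9n|\mathcal K|}A.\tag{2}$$

The first descent makes at most $(A+1)n$ improvements, since the coordinates of $u_{-K}$ lie in $[0,A+1]$. The descent in step 3 makes at most $An$, since it starts from an optimum for $u_0=w+\xi$. There are $K+2$ descents, each ending with one stop. By (2), the expected number of calls is at most
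$$(3A+1)n+\frac{9nK}A+K+2=O(n\sqrt K+K).\qquad\square$$

**Lemma 2** *Let $v\in\mathbb R^E$ be fixed, let $\xi$ be uniform in $\{1,\dots,A\}^E$, and let $b$ be a positive integer. Let $\rho$ be independent of $\xi$ and have independent coordinates, each of mean zero and lying in $[-b,b]$. Then*
$$0\le\mathbb Ef(v+\xi)-\mathbb Ef(v+\xi+\rho)\le\frac{b^2n}A .$$

## 3 A proof of Lemma 2

Add the coordinates of $\rho$ to $v+\xi$ one at a time. It is enough to show that adding $\rho_i$ lowers the expectation of $f$ by an amount between $0$ and $b^2/A$.

Condition on all the variables other than $\xi_i$ and $\rho_i$, and regard $f$ as a function $\varphi(s)$ of the weight $s$ of element $i$. If all solutions contain $i$, or none does, then $\varphi$ is affine and the expectation does not change. Otherwise
$$\varphi(s)=\min\{a_0,\,a_1+s\}=a_0-(s_0-s)^+$$
for some reals $a_0,a_1$ and $s_0=a_0-a_1$. For fixed $s$,
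$$\varphi(s)-\mathbb E\varphi(s+\rho_i)=\mathbb E(s_0-s-\rho_i)^+-(s_0-s)^+ .$$
This quantity is non-negative by Jensen's inequality. It is at most $\mathbb E(-\rho_i)^+=\frac12\mathbb E|\rho_i|\le b/2$. It vanishes if $|s-s_0|\ge b$, because $\varphi$ is then affine on $[s-b,s+b]$.

Finally, $s=v_i+\xi_i$, and at most $2b$ of the $A$ values of $\xi_i$ satisfy $|s-s_0|<b$. The expected decrease is therefore at most $\frac{2b}A\cdot\frac b2=b^2/A$. $\square$

## 4 Skipping scales

We now remove the dependence on $W$. Only $O(n\log n)$ scales can matter, and the oracle itself can be used to locate them.

To *probe $x$ with $\mu\ge0$* means to make one call with $x$ and the weights
$$u_i=\max\{w_i-\mu,0\}\quad(i\in x),\qquad u_i=w_i\quad(i\notin x).$$
There are two outcomes.

- If the oracle stops, then $w\cdot x-n\mu\le u\cdot x\le u\cdot y\le w\cdot y$ for every solution $y$. Hence $\operatorname{gap}(w,x)\le n\mu$.
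- If it returns $y$, then $u\cdot(x\setminus y)>w\cdot(y\setminus x)\ge0$. Some $i\in x\setminus y$ thus has $u_i=w_i-\mu>0$. Hence $w\cdot x-w\cdot y>\mu$.

---
**Algorithm 2** SKIPPING_SCALES $(w,x_0)$

1. $A\leftarrow\lceil\sqrt{n\log n}\rceil$; draw $\xi$; $x\leftarrow x_0$; $k\leftarrow-K$; descend on $u_k$; create an empty stack;
2. $p\leftarrow$ the top of the stack, or $0$ if it is empty; probe $x$ with $np$;
3. **if** the probe returns $y$ **then** push $w\cdot x-w\cdot y$, leave $x$ unchanged, and **go to** 2;
4. **if** $p=0$ **then return** $x$;
5. $k'\leftarrow$ the largest integer with $2^{k'}n^2p\le1$; **if** $k'>k$ **then** set $k\leftarrow k'$ and descend on $u_k$;
6. **while** $2^kp<2n^3$ **do** set $k\leftarrow k+1$ and descend on $u_k$;
7. pop $p$; **go to** 2;
---

Let $P$ be the set of positive numbers of the form $w\cdot d$ with $d\in\{-1,0,1\}^E$. Call a subset of $P$ *separated* if any two of its members differ by a factor of at least $n$. Lemma 4 below says that separated sets have fewer than $6n$ members.

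**Theorem 3** *With a $1$-oracle, Algorithm 2 returns an optimal solution and makes $O(n^{3/2}\sqrt{\log n})$ calls in expectation.*

*Proof:* The algorithm returns only after a probe with $\mu=0$ has stopped, so its output is optimal.

*The probes.* Between descents, $x$ is optimal for $u_k$. The coordinates of $u_k-2^kw$ lie in $[0,A+1]$, and $A\le n$. Hence
$$\operatorname{gap}(w,x)\le2n^22^{-k}.$$
When $p$ is popped we have $2^kp\ge2n^3$, and $k$ never decreases. Every number pushed after that moment is therefore at most $p/n$. Every number pushed while $p$ is on the stack exceeds $np$. So the pushed numbers are distinct and form a separated set. By Lemma 4 there are fewer than $6n$ pushes, and at most $12n+1$ probes.

*The relevant scales.* Let
$$\mathcal K=\Big\{k\in\mathbb Z:\ \frac1{2n^2}<2^kp<2n^3\text{ for some }p\in P\Big\}.$$
This set depends only on $w$. Cover $P$ greedily, from below, by intervals $[p,np)$ with $p\in P$. Their left ends form a separated set, and each interval accounts for $O(\log n)$ members of $\mathcal K$. Hence $|\mathcal K|=O(n\log n)$.

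*Step 6.* Each descent in step 6 passes from some $k\in\mathcal K$ to $k+1$ and makes at most $\Gamma_k$ improvements. No $k$ occurs twice, and every $\Gamma_k$ is non-negative. So the total is at most $\sum_{k\in\mathcal K}\Gamma_k$, whichever scales are visited. By (2), its expectation is at most $An+9n|\mathcal K|/A$.

*Step 5.* Consider a jump from $k$ to $k'>k$. The last probe gave $\operatorname{gap}(w,x)\le n^2p\le2^{-k'}$. Since $u_{k'}=(2^{k'}-2^k)w+(v_k+\rho_{k'})$, subadditivity gives
$$\operatorname{gap}(u_{k'},x)\le1+\operatorname{gap}(v_k+\rho_{k'},x).$$
Condition on the history before $\rho_{k'}$ is sampled. Its coordinates are still independent, have mean zero, and lie in $[-1,1]$. Replacing such a coordinate by a uniform sign cannot decrease the expectation of a convex function.

Let $\sigma$ be a vector of independent uniform signs. By (1) with $c=2$, the conditional expectation of $\operatorname{gap}(v_k+\rho_{k'},x)$ is at most
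$$\Lambda_k:=\mathbb E_\sigma\big[2f(u_k)-f(v_k+2\rho_k-\sigma)-f(v_k+\sigma)\big].$$
This is a non-negative function of $\xi$ and $\rho_k$ alone. For each fixed $k$, Lemma 2 gives $\mathbb E\Lambda_k\le10n/A$.

Every jump is followed by at least one iteration of step 6. A jump therefore starts from $k=-K$ or from a scale with $k-1\in\mathcal K$, and no two jumps start from the same scale. Summing $\Lambda_k$ over all these possible scales, we find that the jumps make at most $6n+10n(|\mathcal K|+1)/A$ improvements in expectation.

Finally, step 1 makes at most $(A+1)n$ improvements, and there are at most $1+6n+|\mathcal K|$ descents. The expected number of calls is
$$O\Big(An+\frac{n^2\log n}A+n\log n\Big)=O(n^{3/2}\sqrt{\log n}).\qquad\square$$

The missing lemma is a variant of a lemma of Goemans on geometrically decreasing subset sums (see [11]).

**Lemma 4** *Every separated set has fewer than $6n$ members.*

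*Proof:* Suppose that $w\cdot d_1,\dots,w\cdot d_{6n}$ form a separated set. Consider the $n^{6n}$ combinations $\sum_ja_jd_j$ with $a_j\in\{0,\dots,n-1\}$. Their inner products with $w$ are distinct, because each member of a separated set exceeds $n-1$ times the sum of the smaller ones. But these combinations are integer vectors in $[-6n^2,6n^2]^E$. Thus $n^6\le12n^2+1$, which is false for $n\ge2$. $\square$

Using Algorithm 1 when $\log W\le n\log n$, and Algorithm 2 otherwise, we obtain the bound stated in the abstract.

## 5 Bit scaling with an approximate oracle

From now on $\alpha>1$ is fixed, and hidden constants may depend on it. The preceding analysis no longer applies, because a descent need not end at an optimum.

On the other hand, a new resource is available. Suppose we lower by $\beta$ the weight of one element of an optimal solution. The guarantee then improves by $\alpha\beta$, while the weight of any solution is distorted by at most $\beta$. Guessing an element of the optimum is a familiar way to absorb an $\epsilon$ (see, e.g., [3]). Our task is to do this with only $O(n\log n)$ calls in all.

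For a unit $\Delta>0$, define
$$u^\Delta_i=\lceil w_i/\Delta\rceil\ \text{ if }w_i>\Delta/n,\qquad u^\Delta_i=0\ \text{ otherwise}.$$
Let $Q=2^I$ be the least power of two with $Q\ge(\alpha n+1)/(\alpha-1)$. Let $T=\lceil c\,n\log n\rceil$, where $c=c(\alpha)$ is a sufficiently large constant.

---
**Algorithm 3** DISCOUNTED_SCALING $(w,x_0)$

1. find the least $B\ge0$ such that some solution $x$ uses only weights at most $B$; **if** $B=0$ **then return** $x$;
2. starting from $x$, descend on $u^\Delta$ for $\Delta=B,B/2,B/4,\dots$, and break off after $T$ calls in all;
3. **for** each call made in a completed descent of step 2, with $\Delta$ its unit and $x^\Delta$ its final solution, **do**
   - choose $e\in E$ uniformly;
   - choose each $\beta\in\{2,4,\dots,Q\}$ with probability $1/(\beta I)$, and no $\beta$ with the remaining probability;
   - **if** $\beta$ was chosen and $u^\Delta_e\ge\beta$ **then** descend from $x^\Delta$ on $u^\Delta-\beta\mathbf 1_e$, breaking off after $\lceil\alpha\beta\rceil$ calls;
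4. **return** the solution of least weight seen;
---

**Theorem 5** *Let $\alpha>1$ be fixed. With an $\alpha$-oracle, Algorithm 3 makes $O(n\log n)$ calls in expectation and returns an $\alpha$-approximate solution with probability at least $0.99$.*

*Proof:* To test a value $B$, descend on the incidence vector of $\{i:w_i>B\}$. This takes at most $n+1$ calls, and it reaches value zero exactly when zero is the optimum. So step 1 can be done by binary search with $O(n\log n)$ calls. Each iteration of step 3 makes at most $\alpha+1$ calls in expectation, and there are at most $T$ iterations. This proves the bound on the calls.

Fix an optimal solution $z$, and call a solution *good* if it is $\alpha$-approximate. For a unit $\Delta$ of step 2, put
$$\theta=\frac{\alpha\,w\cdot z}\Delta,\qquad a=|\{i\in z:w_i>\Delta/n\}|,\qquad h=|\{i\in z:w_i\ge Q\Delta\}|.$$
We have $a\ge1$, since $z$ has an element of weight at least $B$. For every $y$, we have $w\cdot y/\Delta\le u^\Delta\cdot y+1$. Hence
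$$y\text{ is good whenever }u^\Delta\cdot y\le\theta-1.\tag{3}$$
At the end of a completed descent,
$$u^\Delta\cdot x^\Delta\le\alpha\,u^\Delta\cdot z\le\theta+\alpha a.\tag{4}$$

Assume that step 2 sees no good solution, as otherwise we are done. Its first descent makes at most $n+1$ calls. For a later descent, let $\nu$ count the elements of $E$ with $\Delta/n<w_i\le2\Delta/n$. These elements have $u_i^\Delta=1$, and all others have $u_i^\Delta\le2u_i^{2\Delta}$. By (4) for the unit $2\Delta$, the descent starts at a value of at most $\theta+2\alpha a+\nu$. By (3), it makes at most $(2\alpha+2)a+\nu$ calls. The numbers $\nu$ add up to at most $n$.

Call a descent *flat* if $h\ge a/2$. A descent that is not flat has $a<2(a-h)$. Each element is counted in $a-h$ for at most $\log(nQ)+1$ units. So the descents that are not flat, together with the first and the last one, make $O(n\log n)$ calls, with a constant independent of $c$. For large $c$, at least $T/2$ calls therefore belong to completed flat descents.

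Consider an iteration of step 3 for such a descent. Let $\beta^*$ be the least power of two with $(\alpha-1)\beta^*\ge\alpha a+1$. Then $2\le\beta^*\le Q$ and $\beta^*=O(a)$. With probability
$$\frac hn\cdot\frac1{\beta^*I}=\Omega\Big(\frac1{n\log n}\Big),$$
the iteration chooses $\beta=\beta^*$ and an element $e\in z$ with $w_e\ge Q\Delta$.

In that case let $u'=u^\Delta-\beta\mathbf 1_e$, and let $y$ be the last solution of the iteration. We claim that $u'\cdot y\le\alpha\,u^\Delta\cdot z-\alpha\beta$. If the oracle stopped, this is its guarantee. Otherwise there were $\lceil\alpha\beta\rceil$ improvements, and the claim follows from (4). Consequently
$$u^\Delta\cdot y\le u'\cdot y+\beta\le\theta+\alpha a-(\alpha-1)\beta\le\theta-1,$$
and $y$ is good by (3). The choices in different iterations are independent. For large $c$, at least one of these $T/2$ iterations succeeds with probability at least $0.99$. $\square$

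## 6 A matching lower bound

**Theorem 6** *For every $\alpha>1$ there are constants $c>0$ and $n_0$ with the following property. Let $n,W\ge n_0$, and consider a randomized algorithm making at most $c\,n\log\min\{n,W\}$ calls. Then there are an instance and an $\alpha$-oracle for which its output is an $\alpha$-approximate solution with probability at most $0.01$.*

By Markov's inequality, a bound of the same order holds for the expected number of calls of a bounded-error algorithm. Rizzi's scheme and Theorem 5 together match it.

The instance hides a single good solution $z$ behind logarithmically many levels of decoys. The decoys of each level allow linearly many small improvements.

**The weights.** Let $\delta=\frac{\alpha-1}{8(\alpha+2)}$. Fix $\epsilon\le\delta^2/100$ such that $1/\epsilon$ is a power of two, and put $M=256/\epsilon$. Let $C=M^L$ be the largest power of $M$ not exceeding $\min\{W/2,\,n^{1/4}\}$. Then $L=\Omega(\log\min\{n,W\})$. After discarding fewer than $C$ elements, we may assume that $C$ divides $n$.

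Let $E=\{0,\dots,n-1\}$ and $w_i=C+(i\bmod C)$. We work with the normalized weights $\omega_i=w_i/\sum_jw_j$, which lie in $[\frac1{2n},\frac2n]$, and write $\omega(S)=\sum_{i\in S}\omega_i$. Put
$$g_k=\frac{\epsilon}{16M^k}\quad(0\le k\le L),\qquad t=\Big\lfloor\frac{g_0n}4\Big\rfloor,\qquad\eta=n^{-1/3}.$$
Note that $\eta=o(g_L)$.

For $1\le k\le L$, a *$k$-pair* consists of two elements whose indices differ only in the binary digit of value $C/M^k$. The $k$-pairs form a perfect matching of $E$. If $i$ is the heavier and $i'$ the lighter element of a $k$-pair, then
$$\omega_i\ge\Big(1+\frac{8g_k}\epsilon\Big)\omega_{i'},\qquad t(\omega_i-\omega_{i'})\le\frac{g_k}4.\tag{5}$$
A pair is *open* in a set if the set contains its heavier element and not its lighter one.

**The solutions.** For each $k=1,\dots,L$, draw $\lceil e^{6\epsilon n}\rceil$ *candidates of level $k$*. Each contains every element with probability $\frac12+g_k$. Also draw a set $z$ containing every element with probability $\frac1{2\alpha}$. All these choices are independent.

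A candidate $b$ of level $k$ is a *base* if $|\omega(b)-\frac12-g_k|\le g_k/4$ and at least $n/10$ of the $k$-pairs are open in $b$. For a set $J$ of at most $t$ of these open pairs, obtain $b_J$ from $b$ by replacing the heavier element of each pair of $J$ with the lighter one. Let $\mathcal F(b)$ consist of all supersets of the sets $b_J$. By (5),
$$\omega(y)\ge\frac12+\frac{g_k}2\qquad\text{for all }y\in\mathcal F(b).\tag{6}$$

Let $\mathcal D=\{y:\omega(y)\ge\frac12+\delta\}$. The instance is
$$\mathcal F=\mathcal D\cup\{z\}\cup\bigcup_{b\text{ a base}}\mathcal F(b),\qquad x_0=E .$$

**The oracle.** Divide the calls into $L$ *stages* of $\lfloor t/4\rfloor$ calls each. When a solution is first revealed, it receives a *label*: either $\mathcal D$, or the base $b$ from whose family it was taken. The label of $x_0$ is $\mathcal D$. With a label $b$ we also record a representation $b_J\cup X$, where $X\cap b_J=\emptyset$.

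A call $(x,u)$ in stage $k$ is answered by the first applicable rule below. Ties are broken in a fixed way.

1. Suppose that some member of $\mathcal D$, some member of a family $\mathcal F(b)$ of level less than $k$, or some base of level $k$ is cheaper than $x$ under $u$. Return it. For a base of level $k$, record $J=X=\emptyset$.

2. Suppose that $x=b_J\cup X$ has a label $b$ of level $k$, and that $\mathcal F(b)$ contains a solution cheaper than $x$. If some $i\in X$ has $u_i>0$, delete it. Otherwise return $b_{J'}\cup X$, where $u\cdot b_{J'}<u\cdot b_J$ and $J'$ arises from $J$ by adding, removing or exchanging one pair. Such a $J'$ exists, because $J$ fails to minimize a linear function over the sets of at most $t$ open pairs.

3. Suppose that $\alpha\,u\cdot b_J<u\cdot x$ for some base $b$ of level $k$ and some $J$. Return $b_J\cup X$, where $X$ consists of the $t$ elements of $x\setminus b_J$ that are cheapest under $u$ (all of them, if there are fewer).

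4. Stop.

*Proof of Theorem 6:* Run the algorithm against these rules for at most $L\lfloor t/4\rfloor=\Omega(n\log\min\{n,W\})$ calls. The rules do not involve $z$. So the output is independent of $z$, and it equals $z$ with probability at most $(1-\frac1{2\alpha})^n$.

With probability $1-o(1)$ we have $\alpha\,\omega(z)\le\frac12+\alpha\eta$, by Chebyshev's inequality. In that case (6) shows that $z$ is the only $\alpha$-approximate solution.

Now define a genuine $\alpha$-oracle. It follows the rules until they prescribe an illegal answer or the stages end, and it acts as a $1$-oracle from then on. By Lemma 7 below, with probability $1-o(1)$ the run against this oracle is the run just analyzed. So the algorithm succeeds with probability $o(1)$ on the random instance, and hence on some fixed instance. $\square$

**Lemma 7** *With probability $1-o(1)$, all the answers prescribed by the rules are legal for an $\alpha$-oracle for $\mathcal F$.*

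## 7 A proof of Lemma 7

Given a linear order on $E$, let $\mathit{Lo}$ and $\mathit{Hi}$ be its shortest initial and final segments of normalized weight at least $\epsilon$. For large $n$, they have at most $5\epsilon n$ elements together. A base $b$ of level $k$ *fits* the order if $\mathit{Lo}\subseteq b$, $\mathit{Hi}\cap b=\emptyset$, and
$$\omega(b\cap S)\le\big(\tfrac12+g_k\big)\big(\omega(S)-\epsilon\big)+\eta\tag{7}$$
for every final segment $S$ that contains $\mathit{Hi}$ and avoids $\mathit{Lo}$.

The *order of a call* $(x,u)$ sorts the elements by non-decreasing ratio $u_i/\omega_i$, with ties broken by index.

**Lemma 8** *With probability $1-o(1)$, the following hold.*

*(a) Any two candidates $b,b'$ satisfy $|b'\setminus b|\ge n/8$.*

*(b) Every linear order on $E$ is fitted by a base of each level.*

*(c) For every $k$, every call of stage $k$, and every final segment $S$ of its order, we have $\omega(z\cap S)\ge\frac{\omega(S)}{2\alpha}-\eta$. Moreover, $\omega(b\cap S)\ge\frac12\omega(S)-\frac\delta2$ for every candidate $b$ of level greater than $k$.*

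*Proof:* We use Hoeffding's inequality [6]. Let $y$ be a random set with independent memberships, and let $S$ be fixed. Since $\sum_i\omega_i^2\le2/n$, the probability that $\omega(y\cap S)$ deviates from its mean by more than $s$ in a given direction is at most $e^{-s^2n}$.

(a) Each element lies in $b'\setminus b$ with probability at least $1/5$. So a given pair of candidates fails with probability at most $e^{-n/100}$. There are $O(L^2e^{12\epsilon n})$ pairs, and $\epsilon\le1/6400$.

(b) Fix an order and a level $k$. A candidate $b$ contains $\mathit{Lo}$ and avoids $\mathit{Hi}$ with probability at least $e^{-5\epsilon n}$. Condition on this event. Then:

- the mean of $\omega(b)$ is $\frac12+(1-2\epsilon)g_k+O(1/n)$;
- the expected number of open $k$-pairs is at least $(\frac12-5\epsilon)(\frac14-g_k^2)n>0.12n$;
- the mean of the left-hand side of (7) is at most its right-hand side minus $\eta$.

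By Hoeffding's inequality, $b$ is then a fitting base with probability $1-o(1)$. So all candidates of level $k$ fail with probability at most $\exp(-e^{\epsilon n}/2)$. Take a union bound over the $L\cdot n!$ choices.

(c) Under the rules, a call of stage $k$ depends only on the algorithm's coins and on the candidates of level at most $k$. It is therefore independent of $z$ and of the later candidates. A single inequality fails with probability at most $e^{-n^{1/3}}$ for $z$, and at most $e^{-\delta^2n/4}$ for a candidate. There are polynomially many calls and segments, and $6\epsilon<\delta^2/4$. $\square$

*Proof of Lemma 7:* Assume (a)–(c). Consider a call $(x,u)$ of stage $k$, and write $g=g_k$. Rules 1 and 2 return cheaper solutions by definition.

*Rule 3 is legal.* When it is applied, the label of $x$ is not $b$, since otherwise rule 2 would apply. If the label is another base, then (a) gives $|x\setminus b_J|\ge n/8-2t$. If the label is $\mathcal D$, then $\omega(x\setminus b_J)\ge\delta/2$. In both cases $|x\setminus b_J|\ge\delta n/4\ge t$. Hence $|X|=t$ and
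$$u\cdot X\le\frac{4t}{\delta n}\,u\cdot x\le\Big(1-\frac1\alpha\Big)u\cdot x .$$
Together with $u\cdot b_J<u\cdot x/\alpha$, this shows that the answer is cheaper than $x$.

*The revealed solutions.* After $q$ calls of stage $k$, each revealed solution with a label of level $k$ satisfies either $X=\emptyset$ and $|J|\le q$, or $|X|\ge t-2q$. This follows by induction from rules 1–3. Therefore $x$ is of one of two types:

- **(I)** $x=b_J$, with a label $b$ of level $k$ and $|J|\le t/4$;
- **(II)** $\omega(x)\ge\frac12+9g/\epsilon$.

Indeed, $9g/\epsilon=\frac9{256}g_{k-1}$. So (II) holds for the label $\mathcal D$, and by (6) it holds for labels of earlier levels. It also holds when $|X|\ge t/2$, because then $\omega(x)\ge\frac12+\frac t{4n}\ge\frac12+\frac{g_0}{20}$.

Suppose now that the oracle stops. We must show that $u\cdot x\le\alpha\,u\cdot y$ for all $y\in\mathcal F$. Since rules 1 and 3 do not apply, this holds on $\mathcal D$ and on the families of level at most $k$.

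For the other solutions, let $S_\tau=\{i:u_i/\omega_i>\tau\}$. This is a final segment of the order of the call, and every set $y$ satisfies
$$u\cdot y=\int_0^\infty\omega(y\cap S_\tau)\,d\tau.\tag{8}$$

*Case 1: $y$ belongs to a family of level greater than $k$.* Let $d$ be the shortest initial segment with $\omega(d)\ge\frac12+\delta$. Then $d\in\mathcal D$, so $u\cdot x\le u\cdot d$.

Let $S$ be a final segment that meets $d$, and put $s=\omega(S)$. Since $\omega(d)\le\frac12+2\delta$, we have $s\ge\frac14$ and
$$\omega(d\cap S)=s+\omega(d)-1\le\frac s2+2\delta .$$
The set $y$ omits at most $t$ elements of its base, so (c) gives $\omega(y\cap S)\ge\frac s2-\delta$. By the choice of $\delta$, we have $\alpha(\frac s2-\delta)\ge\frac s2+2\delta$ for $s\ge\frac14$. Thus $\omega(d\cap S)\le\alpha\,\omega(y\cap S)$, and this is trivial when $S$ misses $d$. By (8), $u\cdot x\le u\cdot d\le\alpha\,u\cdot y$.

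*Case 2: $y=z$.* Suppose that $\alpha\,u\cdot z<u\cdot x$. Let $b^*$ be a base of level $k$ that fits the order. As rule 1 does not apply, $u\cdot x\le u\cdot b^*$.

Let $\lambda_1$ and $\lambda_2$ be the least and the greatest ratio $u_i/\omega_i$ outside $\mathit{Lo}\cup\mathit{Hi}$. We bound $H(\tau):=\alpha\,\omega(z\cap S_\tau)-\omega(b^*\cap S_\tau)$ from below.

- For $\tau<\lambda_1$, the complement of $S_\tau$ lies in $\mathit{Lo}\subseteq b^*$. By (c), $H(\tau)\ge\frac12-\omega(b^*)-\alpha\eta\ge-2g$.
- For $\lambda_1\le\tau<\lambda_2$, the set $S_\tau$ contains $\mathit{Hi}$ and avoids $\mathit{Lo}$. By (c) and (7), $H(\tau)\ge\frac\epsilon2-g-(\alpha+1)\eta\ge\frac\epsilon4$.
- For $\tau\ge\lambda_2$, we have $S_\tau\subseteq\mathit{Hi}$, so $H(\tau)\ge0$.

By (8), the integral of $H$ equals $\alpha\,u\cdot z-u\cdot b^*<0$. Hence
$$\lambda_2-\lambda_1<\frac{8g}\epsilon\,\lambda_1.\tag{9}$$
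In words, $u$ is almost proportional to $w$ outside $\mathit{Lo}\cup\mathit{Hi}$.

Let $x$ be of type (II). On the three ranges of $\tau$ above, $\omega(x\cap S_\tau)-\omega(b^*\cap S_\tau)$ is at least $\omega(x)-\omega(b^*)$, $-1$ and $0$, respectively. Since $\omega(x)-\omega(b^*)\ge8g/\epsilon$, we get from (8) and (9)
$$u\cdot x-u\cdot b^*\ge\frac{8g}\epsilon\lambda_1-(\lambda_2-\lambda_1)>0 .$$
This contradicts $u\cdot x\le u\cdot b^*$.

Let $x=b_J$ be of type (I). At least $n/10$ of the $k$-pairs are open in $b$. At most $t/4+5\epsilon n<n/10$ of them belong to $J$ or meet $\mathit{Lo}\cup\mathit{Hi}$. Take one of the others, with heavier element $i$ and lighter element $i'$. By (5) and (9),
$$u_i\ge\lambda_1\omega_i\ge\lambda_1\Big(1+\frac{8g}\epsilon\Big)\omega_{i'}>\lambda_2\omega_{i'}\ge u_{i'} .$$
Adding this pair to $J$ gives a cheaper member of $\mathcal F(b)$. So rule 2 applies, which is again a contradiction. $\square$
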